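\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A First-Entry Proof of Output Convergence\\
for Asymptotically High-Pass Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuang and Lin proved that the output of an asymptotically first-order
nonlinear high-pass system tends to zero when the derivative of the input
has finite total cost in both defining dissipation inequalities. Their
proof delegates the convergence to an \(L^p\) form of Barbalat's lemma. We
prove the full theorem with one estimate: follow the output until it first
enters \([-\epsilon,\epsilon]\), and bound the distance traveled using
\(s\le 1+s^p\). The argument needs no uniform continuity, no H\"older
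inequality, and no auxiliary function, and it treats all \(p\ge1\) at once.
It also bounds the peak output and shows how far the growth hypothesis of
the theorem can be weakened.
\end{abstract}

\section{Introduction}
A \emph{dissipation inequality} bounds an integral of the output of a
system. Disturbance rejection asks for a limit. An integrable signal can
have tall, narrow spikes forever, so passing from the integral to the limit
takes a further hypothesis and a further argument.

In the main theorem of Kuang and Lin \cite[Theorem~1]{KL}, the further
hypothesis is a second dissipation inequality, which controls the speed of
the output \(y\). The further argument is Barbalat's lemma. We remove the
lemma by changing the question:
\begin{itemize}
\item \textbf{fixed time} How far can \(y\) move in a short interval,
uniformly over all such intervals? (The answer is a modulus of continuity,
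from which convergence must still be deduced.)
\item \textbf{fixed level} How far can \(y\) move before it reaches
\([-\epsilon,\epsilon]\)? (The answer is the tail of a convergent integral,
and this is already the theorem; see \S\ref{sec:main}.)
\end{itemize}

\subsection{Related work}
\subsubsection{Systems theory}
The definitions and the convergence theorem are from \cite{KL}, within the
dissipativity framework of Willems \cite{Willems}. The proof in \cite{KL}
shows that \(\alpha(|y|)\) and \(|\dot y|^p\) are integrable, where
\(\alpha\) is the output cost, and then cites Teel \cite{Teel} and Farkas
and Wegner \cite{FW}. Both work through uniform continuity, and \cite{FW}
also gives quantitative estimates. Uniform continuity has been localized
\cite{DLRS} and replaced by a one-sided condition \cite{KC}. Other variants
are collected in \cite{Sun}.

\subsubsection{Direct estimates}
For \(y\in L^2\), Barbalat's lemma can be bypassed when \(\dot y\in L^2\)
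\cite[p.~237]{DV} or \(\dot y\in L^\infty\) \cite{Tao}, by differentiating
a power of \(y\). Sharp inequalities for power costs go back to Sz.-Nagy
\cite{Nagy}. The idea of charging the passage between two levels to a
summable cost is also classical; it appears, for example, in convergence
proofs for gradient methods \cite{BT}. We borrow that idea, applying it to
a single passage instead of a sequence of excursions.

\subsection{Contributions}
\subsubsection{Systems theory}
\S\ref{sec:main} gives a self-contained proof of \cite[Theorem~1]{KL} for
every cost \(\alpha\) and every exponent \(p\ge1\) allowed there. The
contribution is the reduction of the proof to one pointwise estimate,
\eqref{eq:key}. Nothing in the later sections is needed for it.
\S\ref{sec:discussion} compares the proof with the earlier routes and
determines which continuous speed costs, vanishing at zero, can replace
\(s^p\).

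\subsubsection{Filters and robust control}
As illustrations, \S\ref{sec:filters} and \S\ref{sec:control} recover
convergence, for inputs of finite cost, in the four circuits of \cite{KL}
and in its PI loop with a continuous integral law.

\section{Preliminaries}
We consider trajectories, defined on all of \([0,\infty)\), of
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=g(x,u),
\end{equation}
with scalar input \(u\) and output \(y\). In place of the blanket
smoothness assumption of \cite{KL}, we ask only that \(u\), \(x\), \(y\),
and the storage functions evaluated along the trajectory be locally
absolutely continuous. Relations involving derivatives hold almost
everywhere. Integrals of signals are taken with respect to time.

A function \([0,\infty)\to[0,\infty)\) is called a \emph{rate} if it is
continuous, nondecreasing, and vanishes exactly at zero.

\section{Convergence of a nonlinear high-pass filter}
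\label{sec:main}
\begin{definition}[ANHP(1)]
Following \cite[Definitions~3 and~4]{KL}, we call \eqref{eq:sys}
\emph{asymptotically first-order nonlinear high pass} if there are storage
functions \(V(x,u)\ge0\) and \(V_1(x,u)\ge0\) such that, along
trajectories,
\begin{subequations}\label{eq:diss}
\begin{align}
\dot V&\le\beta(|\dot u|)-\alpha(|y|),\\
\dot V_1&\le\beta_1(|\dot u|)-\alpha_1(|\dot y|).
\end{align}
\end{subequations}
Here \(\alpha,\beta,\beta_1\) are rates and, for some \(\gamma_1>0\) and
\(p\ge1\),
\begin{equation}\label{eq:growth}
\alpha_1(s)\ge\gamma_1^p s^p\qquad(s\ge0).
\end{equation}
\end{definition}

\begin{theorem}[Kuang--Lin]\label{thm:main}
Along any trajectory of an ANHP(1) system with
\(\int_0^\infty\beta(|\dot u|)<\infty\) and
\(\int_0^\infty\beta_1(|\dot u|)<\infty\), we have \(y(t)\to0\) as
\(t\to\infty\).
\end{theorem}

\begin{proof}
Integrating \eqref{eq:diss}, and using \(V,V_1\ge0\) and
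\eqref{eq:growth}, shows that \(\alpha(|y|)\) and \(|\dot y|^p\) are
integrable on \([0,\infty)\).

Fix \(\epsilon>0\) and \(t\ge0\). Wherever \(|y|>\epsilon\), we have
\(1\le\alpha(|y|)/\alpha(\epsilon)\). By integrability this cannot hold on
all of \([t,\infty)\), so the continuous signal \(y\) has a first time
\(\tau\ge t\) with \(|y(\tau)|\le\epsilon\). Since
\(|\dot y|\le1+|\dot y|^p\), and \(|y|>\epsilon\) on \([t,\tau)\),
\begin{equation}\label{eq:key}
\begin{split}
|y(t)|&\le\epsilon+\int_t^\tau\bigl(1+|\dot y|^p\bigr)\\
&\le\epsilon+\int_t^\infty
\left(\frac{\alpha(|y|)}{\alpha(\epsilon)}+|\dot y|^p\right).
\end{split}
\end{equation}
The last term is the tail of a convergent integral, so
\(|y(t)|\le2\epsilon\) for all large \(t\).
\end{proof}

The same estimate controls the transient.

\begin{corollary}\label{cor:peak}
Under the hypotheses of Theorem~\ref{thm:main}, put
\begin{align*}
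E&=V(x(0),u(0))+\int_0^\infty\beta(|\dot u|),\\
E_1&=V_1(x(0),u(0))+\int_0^\infty\beta_1(|\dot u|).
\end{align*}
Then for every \(\epsilon>0\),
\[
\sup_{t\ge0}|y(t)|\le
\epsilon+\frac{E}{\alpha(\epsilon)}+\frac{E_1}{\gamma_1^p}.
\]
\end{corollary}

\begin{proof}
Integrating \eqref{eq:diss} gives \(\int_0^\infty\alpha(|y|)\le E\) and
\(\gamma_1^p\int_0^\infty|\dot y|^p\le E_1\). Insert these in
\eqref{eq:key}.
\end{proof}

Steady-state rejection \cite[Corollary~1]{KL} follows too. If \(u\) is
constant from time \(T_0\) on, restart the trajectory at \(T_0\); both input
integrals then vanish.

\begin{remark}
In \cite{KL} the two input integrals are printed with an unspecified upper
limit \(T\). The proof there uses \(T=\infty\), and so do we. Finite
horizons would not suffice: the linear filter of \S\ref{sec:filters} with
\(u(t)=t\) has \(y(t)\to1/\lambda\). The positivity of \(\gamma_1\) is
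likewise implicit in \cite{KL}, where it is needed to obtain
\(\dot y\in L^p\).
\end{remark}

\begin{remark}\label{rem:signal}
The second paragraph of the proof concerns only the signal \(y\). It applies
to any locally absolutely continuous \(y\), scalar or vector, for which
\(\alpha(|y|)\) and \(|\dot y|^p\) are integrable, with \(p\ge1\). The
function \(\alpha\ge0\) need only be nondecreasing and positive on
\((0,\infty)\).
\end{remark}

\section{Examples: SISO filters}
\label{sec:filters}
The four circuits of \cite[\S V]{KL} have the form
\begin{equation}\label{eq:filter}
\dot x=\lambda\phi(y),\qquad y=u-x,\qquad\lambda>0,
\end{equation}
where \(\phi(r)\) is \(r\), \(\sinh r\), \(r^3\), or a function in a sector
with positive lower slope. One identity covers them all.

\begin{proposition}
Let \(\phi\) be continuous, with \(r\phi(r)\ge0\) and
\(|\phi(r)|\ge a(|r|)\) for some rate \(a\). Then \eqref{eq:filter} is
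ANHP(1), and \(y(t)\to0\) whenever \(\dot u\in L^2\).
\end{proposition}

\begin{proof}
Take \(V=V_1=2\lambda\int_0^y\phi(r)\,dr\ge0\). Squaring
\(\dot u=\dot y+\lambda\phi(y)\) gives
\[
\dot V=2\lambda\phi(y)\dot y=\dot u^2-\lambda^2\phi(y)^2-\dot y^2.
\]
Thus \eqref{eq:diss} holds with \(\alpha=\lambda^2a^2\) and
\(\beta(s)=\beta_1(s)=\alpha_1(s)=s^2\). Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Application to robust control}
\label{sec:control}
The PI loop of \cite[\S VI]{KL}, with a locally absolutely continuous
disturbance \(d\), can be written
\begin{equation}\label{eq:pi}
\dot y=-G(y)-z+d,\qquad\dot z=F'(y).
\end{equation}
Assume that \(F,G\in C^1\), \(F(0)=G(0)=0\), \(G'\ge g_0>0\), and
\(rF'(r)>0\) for \(r\ne0\). Put
\[
\rho=F'G,\qquad \psi(s)=\sup_{r\in\mathbb R}\{2sG(r)-\rho(r)\}\ge0.
\]
The output cost \(\rho\) is continuous and positive away from zero, but it
need not increase with \(|r|\).

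\begin{proposition}
If \(\int_0^\infty(\psi(\dot d)+\dot d^2)<\infty\), then \(y(t)\to0\) along
every trajectory of \eqref{eq:pi}.
\end{proposition}

\begin{proof}
We use the storage function of \cite[Proposition~8]{KL}, credited there to
Blinov \cite{Blinov}:
\[
W=(\dot y+G(y))^2+4F(y)+\dot y^2\ge0.
\]
From \(\ddot y=-G'(y)\dot y-F'(y)+\dot d\) we obtain
\begin{align*}
\dot W&=-2\rho(y)-2G'(y)\dot y^2+4\dot y\dot d+2G(y)\dot d\\
&\le\psi(\dot d)+4\dot d^2/g_0-\rho(y)-g_0\dot y^2.
\end{align*}
Hence \(W\) is bounded, and \(\rho(y)\) and \(\dot y^2\) are integrable. As
\(g_0^2y^2\le G(y)^2\le2W\), we have \(|y|\le M\) for some \(M>0\). The
function
\[
\alpha(s)=\min\{\rho(r):\min(s,M)\le|r|\le M\}
\]
is nondecreasing, is positive for \(s>0\), and satisfies
\(0\le\alpha(|y|)\le\rho(y)\). Remark~\ref{rem:signal} applies with
\(p=2\).
\end{proof}

\section{Discussion: earlier proofs and the growth condition}
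\label{sec:discussion}

\subsection{Which steps disappear}
Each of the routes below begins by integrating \eqref{eq:diss}. We compare
what comes afterward.

\emph{Uniform continuity.} The route of \cite{KL,Teel} has two stages.
First, \(\dot y\in L^p\) is converted into uniform continuity of \(y\).
Second, a Barbalat-type lemma, with its own proof, converts uniform
continuity and \(\alpha(|y|)\in L^1\) into convergence. The version in
\cite[Theorem~5]{FW}, stated for power costs and \(p>1\), uses H\"older's
inequality once for continuity and again for boundedness. It then transfers
uniform continuity to the cost by the mean value theorem and applies
Barbalat's lemma.

\emph{The chain rule.} The direct results \cite{DV,Tao} assume a quadratic
cost, so they do not cover Theorem~\ref{thm:main}. Their method can be
adapted, and this gives the shortest competing proof we know. One constructs
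\(\Phi(r)=\int_0^r\min\{\alpha(s),1\}\,ds\) and shows by the chain rule that
\(\Phi(|y|)\) has an integrable derivative, hence a limit. One then inverts
\(\Phi\) to get a limit for \(|y|\), and uses integrability again to
identify that limit as zero.

\emph{First entry.} Estimate \eqref{eq:key} applies the fundamental theorem
of calculus to \(y\) itself, once. No function is constructed, and no
intermediate property of \(y\) (boundedness, uniform continuity, existence
of a limit) is established. The only obstacle to integrating
\(|\dot y|\le1+|\dot y|^p\) is the constant \(1\), and until time \(\tau\)
the output cost dominates that constant.

\subsection{How much growth is needed}
Condition \eqref{eq:growth} served only to bound the speed by a constant
plus an integrable term. A bound of this kind is also necessary.

\begin{proposition}
Fix rates \(\alpha,\beta,\beta_1\) and a continuous \(\alpha_1\ge0\) with
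\(\alpha_1(0)=0\), not assumed to satisfy \eqref{eq:growth}. The implication
in Theorem~\ref{thm:main} holds for every system satisfying
\eqref{eq:diss} if and only if
\[
c:=\sup_{s\ge0}\frac{s}{1+\alpha_1(s)}<\infty.
\]
\end{proposition}

\begin{proof}
If \(c<\infty\), repeat the proof of Theorem~\ref{thm:main} with
\(|\dot y|\le c(1+\alpha_1(|\dot y|))\). It gives
\[
|y(t)|\le\epsilon+c\int_t^\infty
\left(\frac{\alpha(|y|)}{\alpha(\epsilon)}+\alpha_1(|\dot y|)\right),
\]
and the integral converges by \eqref{eq:diss}.

If \(c=\infty\), we tune the familiar train of spikes. For \(n\ge2\) choose
\(s_n\) with \(1+\alpha_1(s_n)\le2^{-n}s_n\); in particular \(s_n\ge2^n\).
Let \(\chi_n\) be a smooth bump supported in \((0,2/s_n)\), with
\(0\le\chi_n\le s_n\), that equals \(s_n\) on an interval of length
\(1/s_n\). Because \(\alpha_1\) is bounded on \([0,s_n]\), the two ramps can
be made so short that
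\[
\int_{\mathbb R}\alpha_1(\chi_n)\le\frac{\alpha_1(s_n)}{s_n}+2^{-n}
\le2\cdot2^{-n}.
\]
Define
\[
h_n(x)=\int_{-\infty}^{x-n}\bigl(\chi_n(r)-\chi_n(r-2/s_n)\bigr)\,dr.
\]
This is a smooth nonnegative pulse supported in
\((n,n+4/s_n)\subseteq(n,n+1)\), with maximum in \([1,2]\). Moreover,
\[
\int_{\mathbb R}\alpha(h_n)\le4\alpha(2)2^{-n},\qquad
\int_{\mathbb R}\alpha_1(|h_n'|)\le4\cdot2^{-n}.
\]
Let \(h=\sum_{n\ge2}h_n\). The smooth system \(\dot x=1\), \(y=h(x)\)
satisfies \eqref{eq:diss} with the finite, nonnegative, \(C^1\) storage
functions
\[
V=\int_x^\infty\alpha(h(r))\,dr,\qquad
V_1=\int_x^\infty\alpha_1(|h'(r)|)\,dr.
\]
For constant \(u\) both input integrals vanish, yet
\(\limsup_{t\to\infty}y(t)\ge1\).
\end{proof}

\section{Conclusion}
For an ANHP(1) system driven at finite input cost, the distance from the
output to any band around zero is at most the tail of a convergent integral.
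This one estimate proves the convergence theorem of Kuang and Lin and bounds
the peak output. We have not optimized that bound; for power costs, sharp
constants are the subject of \cite{Nagy}.

\begin{thebibliography}{99}
\bibitem{KL} S. Kuang and X. Lin, ``A new type of nonlinear disturbance
rejection,'' arXiv:2410.05490, 2024.

\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems part I:
General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45,
pp.~321--351, 1972.

\bibitem{Teel} A. R. Teel, ``Asymptotic convergence from \(\mathcal L_p\)
stability,'' \emph{IEEE Trans. Automat. Control}, vol.~44, no.~11,
pp.~2169--2170, 1999.

\bibitem{FW} B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's
lemma,'' \emph{Amer. Math. Monthly}, vol.~123, no.~8, pp.~825--830, 2016.

\bibitem{DLRS} W. Desch, H. Logemann, E. P. Ryan, and E. D. Sontag,
``Meagre functions and asymptotic behaviour of dynamical systems,''
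\emph{Nonlinear Anal.}, vol.~44, pp.~1087--1109, 2001.

\bibitem{KC} I. Karafyllis and A. Chaillet, ``Lyapunov conditions for
uniform asymptotic output stability and a relaxation of Barb\u{a}lat's
lemma,'' arXiv:2012.07607, 2020.

\bibitem{Sun} Z. Sun, ``A gathering of Barbalat's lemmas and their (unsung)
cousins,'' arXiv:2301.00466, 2023.

\bibitem{DV} C. A. Desoer and M. Vidyasagar, \emph{Feedback Systems:
Input-Output Properties}. New York: Academic Press, 1975.

\bibitem{Tao} G. Tao, ``A simple alternative to the Barb\u{a}lat lemma,''
\emph{IEEE Trans. Automat. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{Nagy} B. Sz.-Nagy, ``\"Uber Integralungleichungen zwischen einer
Funktion und ihrer Ableitung,'' \emph{Acta Sci. Math. (Szeged)}, vol.~10,
pp.~64--74, 1941.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence
in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3,
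pp.~627--642, 2000.

\bibitem{Blinov} A. Blinov, ``Estimating the time of motion of certain
dynamical systems,'' \emph{J. Appl. Math. Mech.}, vol.~65, no.~5,
pp.~879--884, 2001.
\end{thebibliography}

\end{document}
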